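# The critical gain of distributed second-order dynamics over switching strongly connected digraphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how much proportional gain the proportional-integral dynamics of distributed online optimization needs when the network is directed and switches arbitrarily. Existing guarantees take a gain $a>2$, which makes the coupling overdamped. We consider $N$ agents whose digraph is strongly connected in every round, with weights at least $\delta$. We show that the critical gain is $2-\exp(-\Theta(\sqrt{N\log(1/\delta)}))$ as $N\to\infty$, and $2-\Theta((\log(1/\delta))^{-2(N-2)})$ as $\delta\to0$. Both laws come from one formula, which is sharp up to a constant factor in $\log(1/\delta)$ and also gives the worst overshoot at $a=2$. Without switching, the margin below $2$ has order $N^{-2}$. The proof rests on a bound on the total variation of martingales of time-varying Markov chains that exploits connectivity in each round.**

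## I. Introduction

Distributed algorithms for online optimization combine local subgradient steps with feedback on the disagreement among neighbors. Their analysis treats the subgradients as a disturbance, and therefore depends on the stability of the feedback loop under changes of topology. For proportional-integral feedback, stability is obtained by taking the ratio $a$ of proportional to integral gain above $2$. The dynamics then splits into two averaging processes. Below $2$, it splits into two processes with complex weights, which need not remain in the convex hull of their initial values. This paper asks whether the value $2$ is a convenience of the analysis or an actual limit, and how far below it one can go.

*Literature review:* The dynamics goes back to Wang and Elia [1]. Gharesifard and Cortés [2] showed that it can diverge over a fixed digraph and introduced the gain as a remedy. Mateos-Núñez and Cortés [3] proved input-to-state stability and logarithmic regret for $a>2$ over switching connected graphs. Their extension [4] to weight-balanced digraphs keeps the requirement of real eigenvalues. Complex gains also model planar agents with rotated measurements [5], [6]. Over a fixed digraph, the tolerable common rotation is determined by the Laplacian spectrum [6], [7].

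Under switching, the question concerns relative perturbations of long products of stochastic matrices. The closest results we know come from the study of branching programs. A program of width $N$ and length $T$ amplifies a small bias by at most $O(\log T)^{N-2}$ [8], [9], [10], and its Fourier mass at level $k$ is $O(\log T)^{Nk}$ [11]. Our networks can take time exponential in $N$ to mix. For fixed $\delta$, neither these bounds nor a direct perturbation argument then gives a margin better than $\exp(-O(N))$. Chazelle's bound on the $s$-energy of averaging systems [12] is also exponential in $N$.

We borrow two ideas from this literature. One is induction on the width by removing a state of extreme value [11]. The other is amplification by nested formulas [13], [8].

*Statement of contributions:* We give matching upper and lower bounds on the critical gain over switching strongly connected digraphs, which need not be balanced. We do the same for the overshoot at $a=2$. The exponent $\sqrt N$ has the same source in both directions. Each level of amplification requires an agent to hold its value while faster levels run. Connectivity allows this only if other agents shield it, in number proportional to the logarithm of the holding time. Thus $D$ levels use about $D^2$ agents.

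*Organization:* Section II fixes notation and Section III defines the critical gain. Section IV states the main result and Section V proves it. Section VI concludes, and the appendix contains two computations.

## II. Preliminaries

*Linear algebra:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Absolute values and inequalities of matrices are entrywise. The disagreement of $x\in\mathbb C^N$ is $|x|_*:=\min_{c\in\mathbb C}\|x-c\mathbb 1\|$. If a stochastic matrix $P$ has all entries at least $\epsilon$, then $|Px|_*\le(1-N\epsilon)|x|_*$.

*Graph theory:* An edge from $i$ to $j\ne i$, of weight $\mathsf a_{ij}>0$, means that $i$ reads the state of $j$. The Laplacian is $(\mathsf Lx)_i=\sum_j\mathsf a_{ij}(x_i-x_j)$. Let $\mathfrak G(N,\delta)$ be the set of strongly connected digraphs on $N$ vertices with edge weights at least $\delta$ and $\sum_j\mathsf a_{ij}\le1$ for all $i$. For such a digraph and $\sigma\in(0,1/4]$, the matrix $P=\mathrm I-\sigma\mathsf L$ is stochastic and invertible. Every nonempty proper set $U$ of vertices satisfies

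$$\big|\{j: P_{ij}\ge\sigma\delta\text{ for some }i\in U\}\big|>|U|. \tag{1}$$

Hence a product of $N-1$ such matrices has all entries at least $(\sigma\delta)^{N-1}$.

*Martingales:* We use Doob's inequalities for a nonnegative submartingale $w_0,\dots,w_T$. The probability that $\max_tw_t\ge y$ is at most $\mathbb Ew_T/y$. The expected number of upcrossings of $[y,y']$ is at most $\mathbb Ew_T/(y'-y)$.

## III. Problem statement

The algorithm of [3] acts on each coordinate of the estimates in the same way, so we take them to be scalar. With estimates $x_t\in\mathbb R^N$, integral states $z_t\in\mathbb R^N$ and $v_t=(x_t,z_t)$, it reads

$$v_{t+1}=(\mathrm I-\sigma E\otimes\mathsf L_t)v_t+u_t,\qquad E:=\begin{bmatrix}a&1\\-1&0\end{bmatrix}. \tag{2}$$

In online optimization, $u_t=-\eta_t(g_t,0)$, where $\eta_t$ is the learning rate and $g_t$ collects the local subgradients. Throughout, $\sigma\in(0,1/4]$ is fixed, and $c,C,C_1,\dots$ are positive constants that depend at most on $\sigma$. The value of $C$ may change between occurrences.

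Let $|v|_*:=\max\{|x|_*,|z|_*\}$. We call (2) *uniformly input-to-state stable* (ISS) if there are $K>0$ and $\varrho\in(0,1)$ such that

$$|v_{t+1}|_*\le K\varrho^{t}|v_1|_*+K\sum_{s=1}^t\varrho^{t-s}\|u_s\| \tag{3}$$

for all initial states, all inputs, and all sequences in $\mathfrak G(N,\delta)$. The *critical gain* is

$$a^*(N,\delta):=\inf\{a_0>0:\ (2)\text{ is uniformly ISS for all }a\in[a_0,4]\}.$$

The endpoint $4$ only excludes instability caused by an excessive step. The *overshoot* $\Gamma(N,\delta)$ is the supremum, over finite sequences in $\mathfrak G(N,\delta)$, of the norm of the transition matrix of (2) with $a=2$. Our goal is to determine both quantities.

## IV. Critical gain under switching digraphs

Given an interval of rounds, let $\Phi_\mu$ be the time-ordered product of the matrices $\mathrm I-\sigma\mu\mathsf L_t$. This is a polynomial in $\mu\in\mathbb C$.

For $a\ne2$, diagonalizing $E$ splits the transition matrix of (2) into $\Phi_{\mu_+}$ and $\Phi_{\mu_-}$, where $\mu_\pm$ are the eigenvalues of $E$. If $2<a\le4$, these lie in $(0,4)$. If $a=2\cos\theta$ with $\theta\in(0,\pi/2)$, then

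$$\mu_\pm=e^{\pm\mathrm i\theta},\qquad|\mu_\pm-1|=\sqrt{2-a}\le\theta. \tag{4}$$

For $a=2$ we have $(E-\mathrm I)^2=0$, and the transition matrix is

$$\mathrm I_2\otimes\Phi_1+\begin{bmatrix}1&1\\-1&-1\end{bmatrix}\otimes\Phi_1',\qquad\Phi_1':=\partial_\mu\Phi_\mu\big|_{\mu=1}. \tag{5}$$

The answer is expressed through the function

$$\Xi_N(y):=\max_{D\in\{1,\dots,N-2\}}\Big(\frac{Ny}{D^2}\Big)^{D}.$$

**Theorem IV.1. (Critical gain and overshoot):** *There are $c,C>0$, depending only on $\sigma$, such that the following holds for all $N\ge3$ and $0<\delta\le2^{-10}$, with $\ell:=\log_2(1/\delta)$.*

*(i) If $2-\Xi_N(C\ell)^{-2}\le a\le4$, then (2) is uniformly ISS.*

*(ii) If $0<a\le2-\Xi_N(c\ell)^{-2}$, there is a periodic sequence in $\mathfrak G(N,\delta)$ along which the disagreement of some unforced solution grows exponentially.*

*(iii) $\Xi_N(c\ell)\le\Gamma(N,\delta)\le\Xi_N(C\ell)$.*

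The function $D\mapsto(Ny/D^2)^D$ increases up to $D=\sqrt{Ny}/e$, where it equals $\exp(2\sqrt{Ny}/e)$, and then decreases. Consequently,

$$2-a^*(N,\delta)=\begin{cases}\exp\big(-\Theta(\sqrt{N\ell})\big),&\delta\text{ fixed},\ N\to\infty,\\[2pt]\Theta\big(\ell^{-2(N-2)}\big),&N\text{ fixed},\ \delta\to0.\end{cases}$$

In particular, without a lower bound on the weights, every $a<2$ fails already for three agents.

**Remark IV.2. (Comparison with fixed digraphs):** A nonzero Laplacian eigenvalue $\lambda$ satisfies $|1-\lambda|\le1$ and $|\arg\lambda|\le\pi/2-\pi/N$ [7]. These bounds give $|1-\sigma\mu_\pm\lambda|<1$ for $\theta\le\pi/(2N)$. The directed cycle attains the bound on the argument, so it is unstable for $\theta\ge\pi/N$. The margin $2-a$ for fixed digraphs therefore has order $N^{-2}$.

**Remark IV.3. (Consequences for the online algorithm):** Suppose the subgradients and learning rates are bounded. In case (i), (3) bounds the cumulative disagreement by $O(1+\sum_t\eta_t)$. In case (ii), the matrix of one period has an eigenvalue outside the unit disk. Projecting on a left eigenvector shows that the algorithm diverges from a suitably large initial state, whatever the objectives are. We make no claim on regret in case (i), since unbalanced digraphs do not preserve the average.

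## V. Stability analysis

The proof of Theorem IV.1 has four steps.

- Section V-A bounds the total variation of martingales of Markov chains that satisfy a version of (1).
- Section V-B converts this into a bound on products with complex weights.
- Section V-C constructs the destabilizing sequences.
- Section V-D combines these results.

Let $\rho=2^{-\kappa}$ be the largest power of two with $2\rho\le\sigma\delta$, so that $1\le\kappa\le C\ell$. Set $T:=\rho^{-N}$.

### A. Bound on the variation of martingales

Let $(X_t)$ be a Markov chain on a finite set, with transition matrix $Q_t$ from time $t$ to $t+1$. A *corridor* is a sequence of sets of states $\mathcal C_t$, $t_0\le t\le t_1$. The chain starts in $\mathcal C_{t_0}$, and $\tau$ is the first time at which $X_t\notin\mathcal C_t$, or $t_1$ if there is none.

The corridor is *expanding* if, for each $t<t_1$ and each nonempty $U\subseteq\mathcal C_t$, the set

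$$U^+:=\{j:Q_t(i,j)\ge\rho\text{ for some }i\in U\}$$

either is not contained in $\mathcal C_{t+1}$ or has more than $|U|$ elements. This property survives shrinking the sets $\mathcal C_t$ or the time interval.

A sequence $f=(f_t)$ of real functions on the states is *harmonic* if $f_t=Q_tf_{t+1}$ on $\mathcal C_t$ for $t<t_1$. Then $f_t(X_t)$, stopped at $\tau$, is a martingale. Its increments $\Delta_tf:=f_{t+1}(X_{t+1})-f_t(X_t)$ satisfy, for $t<\tau$,

$$\mathbb E\big[|\Delta_tf|\,\big|\,X_t\big]\le2\big(f_t(X_t)-\min f_{t+1}\big). \tag{6}$$

Let $\phi(y):=\min\{|y|,1/\rho\}$ for $|y|\ge1$, and $\phi(y):=0$ otherwise. For integers $n$ and $b$, define

$$F(n,b):=\sup\ 2^{-b}\,\mathbb E\sum_{t\in J,\ t<\tau}\phi(\Delta_tf).$$

The supremum runs over all chains, expanding corridors and initial states, all harmonic $f\ge0$ with $f_t\le2^b$ on $\mathcal C_t$, and all deterministic sets $J$ of times at which $|\mathcal C_t|\le n$. Thus $F(n,b)=0$ for $n\le0$. We also have

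$$F(n,b)\le2^{b+1}+1. \tag{7}$$

To see this, put $A=2^b$. A step ending above $A$ is the last one, and contributes at most $\mathbb Ef_\tau(X_\tau)\le A$. For the other steps, use $\phi(y)\le y^2$ and apply to the martingale the convex function equal to $y^2$ on $[0,A]$ and to $2Ay-A^2$ beyond. This bounds the expected sum of their squares by $2A^2$.

The next result is the core of the argument. It shows that passing to scale $2^j$ removes about $j/(4\kappa)$ states from the corridor.

**Lemma V.1. (Reduction of the corridor):** *Let $k_j:=\max\{1,\lfloor j/(4\kappa)\rfloor\}$. For $n\ge1$ and $b\ge0$,*

$$F(n,b)\le C_1\Big(1+\kappa\,1_{n\ge2}+\sum_{j=-1}^{b+3}F(n-k_j,\,j+3)\Big).$$

*Proof.* Put $A=2^b$. Only steps with $t\in J$ and $t<\tau$ are counted.

*Step 1: epochs.* The first epoch begins at $t_0$. An epoch beginning at $s$ ends at the largest $e\le t_1$ such that, from some state of $\mathcal C_s$, the probability of leaving the corridor by time $e$ is at most $1/2$. The next epoch begins at $e+1$, unless $e=t_1$ or $\mathcal C_{e+1}$ is empty.

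The chain reaches the $q$th epoch inside the corridor with probability at most $2^{1-q}$. By (6), the step from $e$ to $e+1$ costs at most $2A$. It therefore suffices to bound the contribution of one epoch $[s,e]$ from an arbitrary initial state.

Let $\gamma_t(i)$ be the probability of leaving the corridor by time $e$ from $i\in\mathcal C_t$, and set $\gamma_t=1$ off $\mathcal C_t$. Then $\gamma$ is harmonic and $\min\gamma_t$ is nonincreasing, so $\min\gamma_t\le1/2$ on $[s,e]$. Since $\phi(y)$ increases with $|y|$,

$$\phi(\Delta_tf)\le\phi\big(\Delta_t(2f+8A\gamma)\big)+\phi\big(\Delta_t(8A\gamma)\big).$$

Let $h$ be either $2f+8A\gamma$ or $8A\gamma$. It is harmonic and nonnegative, at most $10A$ on the corridor, and at least $8A$ off it. Its minimum $m_t:=\min h_t$ is at most $6A$. The minimum is thus attained in $\mathcal C_t$, which implies

$$d_t:=m_t-m_{t+1}\ge0,\qquad\sum_td_t\le6A.$$

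The process $w_t:=h_t(X_t)-m_t$, stopped at $\min\{\tau,e\}$, is a nonnegative submartingale with final expectation at most $10A$.

*Step 2: steps with $w_t<1/2$.* If $\Delta_th\le-1$, then $d_t>1/2$ and $|\Delta_th|\le2d_t$. If $\Delta_th\ge1$, then $\Delta_th$ is at most twice the increment of the submartingale $(w_t-1/2)^+$. These steps contribute at most $12A+20A$ in expectation. When $n=1$, all counted steps have $w_t=0$, and we are done.

For the rest of the proof, fix $j\in\{-1,\dots,b+3\}$, put $\epsilon=2^j\le8A$ and $k=k_j$, and consider the steps with $w_t\in[\epsilon,2\epsilon)$.

*Step 3: exceptional times.* Call $t$ exceptional if

(a) $\lfloor m_t/\epsilon\rfloor\ne\lfloor m_{t+1}/\epsilon\rfloor$, or

(b) $t-k+1<s$ or $m_{t-k+1}-m_t>\rho^{k-1}\epsilon/8$.

There are at most $6A/\epsilon$ times of type (a). By (6), each contributes at most $\min\{4\epsilon+2d_t,1/\rho\}$. Their total is at most $A\min\{36,\,6\cdot2^{\kappa-j}\}$.

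Times of type (b) exist only if $k\ge2$. Since $\sum_t(m_{t-k+1}-m_t)\le6A(k-1)$, there are at most $56(k-1)A/(\rho^{k-1}\epsilon)$ of them. Each contributes at most $1/\rho$, and $(k-1)\rho^{-k}\le\rho^{-2k}\le2^{j/2}$. Their total is at most $56A\,2^{-j/2}$.

Summed over $j$, the exceptional times contribute at most $C\kappa A$.

*Step 4: states near the minimum.* Let $t$ be nonexceptional. Let $U_{t-k+1}$ consist of one minimizer of $h_{t-k+1}$, and set $U_{r+1}=U_r^+$. We claim that, for $t-k+1\le r\le t$,

$$h_r-m_t\le\rho^{t-r}\epsilon/8\ \text{ on }U_r,\qquad U_r\subseteq\mathcal C_r.$$

The inequality implies the inclusion, because it gives $h_r\le7A$. It holds initially because (b) fails. It passes from $r$ to $r+1$ because $h$ is harmonic on $U_r$ and $h_{r+1}\ge m_t$. This proves the claim.

Expansion now gives $|U_t|\ge k$. Therefore the sets

$$\mathcal Z_t:=\{i\in\mathcal C_t:\epsilon/2<h_t(i)-m_t<4\epsilon\}$$

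satisfy $|\mathcal Z_t|\le n-k$ at all nonexceptional $t\in J$.

*Step 5: visits.* Divide the epoch into maximal windows on which $\lfloor m_t/\epsilon\rfloor$ is constant. There are at most $14A/\epsilon$ windows. A visit begins whenever $t<\tau$, $w_t\in[\epsilon,2\epsilon)$, and no visit is in progress. It ends when $X_t\notin\mathcal Z_t$ or the window ends. Every remaining step belongs to a visit.

Between the beginnings of two visits in the same window, $w$ upcrosses $[\epsilon/2,\epsilon]$ or $[2\epsilon,4\epsilon]$. The expected number of visits is thus at most $(14+20+5)A/\epsilon$.

On a window, the function $h_t-\epsilon\lfloor m_t/\epsilon\rfloor$ is nonnegative, harmonic, and at most $5\epsilon\le2^{j+3}$ on the expanding corridor $(\mathcal Z_t)$. By Step 4 and the strong Markov property, the nonexceptional steps of each visit contribute at most $8\epsilon F(n-k,j+3)$ in expectation. The total is at most $312A\,F(n-k_j,j+3)$. Summing over $j$ completes the proof. □

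The recursion is solved in the Appendix, with the following outcome.

**Lemma V.2. (Bound independent of the range):** *For $n\ge1$, $b\in\mathbb Z$ and $\omega\in(0,1)$,*

$$F(n,b)\le C(1+\omega\kappa)\,\omega^{1-n}\exp\Big(\frac{C\kappa\omega}{1-\omega}\Big).$$

**Proposition V.3. (Total variation):** *There is $R\in[1,\Xi_N(C\ell)]$ with the following property. Consider an expanding corridor with $t_1-t_0\le T$ and $|\mathcal C_t|\le N-2$ for all $t$. Every harmonic $f$ with values in $[0,1]$ satisfies*

$$\mathbb E\sum_{t<\tau}|\Delta_tf|\le R\,f_{t_0}(X_{t_0})+2T^{-6}.$$

*Proof.* Let $n=N-2$ and $F^*=\sup_bF(n,b)$. For $|y|\le1$,

$$|y|\le T^{-7}+\sum_{i=1}^{7N}\rho^i\phi(y/\rho^i). \tag{8}$$

Classify the steps by the running maximum of $f_t(X_t)$. While it is at most $T^{-7}$, each step costs at most $2T^{-7}$, by (6). Afterwards it lies in $(A/2,A]$ for one of $7N\kappa$ powers of two $A$.

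The steps of class $A$ begin at a stopping time, which is reached with probability at most $2f_{t_0}(X_{t_0})/A$. They end when the chain leaves the corridor $\mathcal C_t\cap\{f_t\le A\}$. Conditionally on reaching that time, each term of the sum in (8) contributes at most $AF^*$. This proves the inequality with $R=\max\{1,98N^2\kappa F^*\}$.

If $\kappa\ge n$, Lemma V.2 with $\omega=n/(2\kappa)$ gives

$$R\le CN^4(2\kappa/n)^ne^{Cn}\le(C\kappa/n)^n.$$

If $\kappa<n$, the choice $\omega=(1+\sqrt{\kappa/n})^{-1}$ gives

$$R\le CN^4e^{C\sqrt{n\kappa}}\le C^{\lfloor\sqrt{n\kappa}\rfloor}.$$

Taking $D=n$ or $D=\lfloor\sqrt{n\kappa}\rfloor$, respectively, in the definition of $\Xi_N$ shows that $R\le\Xi_N(C\ell)$. □

### B. Bound on products with complex weights

Set $\theta_0:=1/(256R)$. A *perturbation* of a stochastic matrix $Q$ is a complex matrix $\tilde Q$ with

$$\tilde Q\mathbb 1=\mathbb 1,\qquad|\tilde Q-Q|\le\theta_0Q.$$

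For $|\mu-1|\le\theta_0$, the matrix $\mathrm I-\sigma\mu\mathsf L_t$ is a perturbation of $\mathrm I-\sigma\mathsf L_t$.

**Lemma V.4. (Entrywise error):** *Take a corridor as in Proposition V.3, with $t_0=0$, that can be left only through two absorbing states $\mathsf 0,\mathsf 1$ lying outside it. Let $p_0$ be a point mass in $\mathcal C_0$, and let $\tilde Q_r$ be perturbations of $Q_r$. Then the row vectors $p_t=p_0Q_0\cdots Q_{t-1}$ and $\tilde p_t=p_0\tilde Q_0\cdots\tilde Q_{t-1}$ satisfy*

$$|\tilde p_t(j)-p_t(j)|\le\tfrac1{64}\big(p_t(j)+1/T\big).$$

*Proof.* Besides the unit source $p_0$, place a source of mass $\epsilon=1/(NT(T+1))$ on each state of $\mathcal C_r\cup\{\mathsf 0,\mathsf 1\}$ at each time $r$. Let $\pi_t$ be the measure obtained by propagating all sources of times $r\le t$ with the matrices $Q$. The added mass is at most $1/T$, so $p_t\le\pi_t\le p_t+1/T$.

We show by induction that $|\tilde p_t-p_t|\le\pi_t/64$. It suffices to consider $j\in\mathcal C_t\cup\{\mathsf 0,\mathsf 1\}$, since $p_t$ and $\tilde p_t$ vanish elsewhere. Define

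$$f_r(i)=\mathbb P(X_t=j\mid X_r=i),\qquad V_r(i)=\mathbb E\big[|\Delta_rf|\,\big|\,X_r=i\big].$$

The rows of $\tilde Q_r-Q_r$ sum to zero, so $|(\tilde Q_r-Q_r)f_{r+1}|\le\theta_0V_r$. The induction hypothesis gives $|\tilde p_r|\le2\pi_r$ for $r<t$. Telescoping yields

$$|\tilde p_t(j)-p_t(j)|=\Big|\sum_{r<t}\tilde p_r(\tilde Q_r-Q_r)f_{r+1}\Big|\le2\theta_0\sum_{r<t}\pi_rV_r.$$

There is no variation after absorption, and the sources have total mass at most $2$. Applying Proposition V.3 to each source, we obtain

$$\sum_{r<t}\pi_rV_r\le R\pi_t(j)+4T^{-6}\le2R\pi_t(j),$$

where we used $\pi_t(j)\ge\epsilon\ge4T^{-6}$. As $4\theta_0R=1/64$, the induction closes. □

To use this lemma for $N$ agents, we replace the two extreme agents by absorbing states.

**Proposition V.5. (Stability of perturbed averaging):** *Let $P_t=\mathrm I-\sigma\mathsf L_t$ come from digraphs in $\mathfrak G(N,\delta)$, and let $\tilde P_t$ be perturbations of $P_t$. Then $\tilde\Phi=\tilde P_t\cdots\tilde P_1$ satisfies, for all $t$ and $x$,*

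$$\|\tilde\Phi\|\le2,\qquad|\tilde\Phi x|_*\le2\cdot2^{-\lfloor t/T\rfloor}|x|_*.$$

*Proof.* First consider $t\le T$. Let $x_0\in[0,1]^N$ be nonconstant and let $x_t=P_tx_{t-1}$. Put $m_t=\min x_t$ and $d_t=\max x_t-m_t$, which is positive by invertibility. Define

$$\xi_t:=(x_t-m_t\mathbb 1)/d_t,\qquad\xi_t':=P_t\xi_{t-1}.$$

We have $d_t(\xi_t-\xi_t')=(d_{t-1}-d_t)\xi_t'-(m_t-m_{t-1})\mathbb 1$. Both terms on the right have entries in $[0,d_{t-1}-d_t]$, so

$$d_t|\xi_t-\xi_t'|\le d_{t-1}-d_t. \tag{9}$$

For $t\ge1$, choose $\alpha_t,\beta_t\in[0,1]^N$ with disjoint supports such that, coordinatewise,

$$\xi_t=(1-\alpha_t-\beta_t)\xi_t'+\beta_t.$$

We take $\alpha_t=1$ where $\xi_t=0$, and $\beta_t=1$ where $\xi_t=1$. Set also $\alpha_0=1-\xi_0$ and $\beta_0=\xi_0$. With these same coefficients, define

$$\tilde\xi_0=\xi_0,\qquad\tilde\xi_t'=\tilde P_t\tilde\xi_{t-1},\qquad\tilde\xi_t=(1-\alpha_t-\beta_t)\tilde\xi_t'+\beta_t.$$

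Fix $t$ and $j$, and run the following chain from $j$. For $s=t,t-1,\dots,1$, it passes from $i$ to $k$ with probability $P_s(i,k)$. Within the same step, it is then absorbed in $\mathsf 0$ with probability $\alpha_{s-1}(k)$ and in $\mathsf 1$ with probability $\beta_{s-1}(k)$.

The initial state and the sets $\{\alpha_{s-1}+\beta_{s-1}<1\}$ form a corridor with at most $N-2$ states at each time. It is expanding by (1), because $P_s(i,k)\ge2\rho$ gives a transition of probability at least $\rho$ from $i$ to one of $k,\mathsf 0,\mathsf 1$.

The chain ends in $\mathsf 1$ with probability $\xi_t'(j)$, and otherwise ends in $\mathsf 0$. The corresponding perturbed weights are $\tilde\xi_t'(j)$ and $1-\tilde\xi_t'(j)$. Applying Lemma V.4 to both absorbing states gives

$$|\tilde\xi_t'-\xi_t'|\le\tfrac1{64}\big(\min\{\xi_t',1-\xi_t'\}+1/T\big). \tag{10}$$

Now let $\hat x_t:=m_t\mathbb 1+d_t\tilde\xi_t$. Then $\hat x_0=x_0$, $\|\hat x_t-x_t\|\le1/64$, and

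$$\tilde P_t\hat x_{t-1}-\hat x_t=\big[d_{t-1}-d_t+d_t(\alpha_t+\beta_t)\big](\tilde\xi_t'-\xi_t').$$

The bracket has entries in $[0,1]$, and $(\alpha_t+\beta_t)\min\{\xi_t',1-\xi_t'\}\le|\xi_t-\xi_t'|$. Hence (9) and (10) imply

$$\sum_{t\le T}\|\tilde P_t\hat x_{t-1}-\hat x_t\|\le\frac1{64}\sum_{t\le T}\Big(2(d_{t-1}-d_t)+\frac1T\Big)\le\frac3{64}.$$

Let $S$ be the largest value of $\|\tilde\Phi-\Phi\|$ over the subintervals of a given block of $T$ rounds, where $\Phi$ is the unperturbed product. The argument above applies on each subinterval, and variation of constants gives

$$\|(\tilde\Phi-\Phi)x_0\|\le\tfrac1{64}\big(1+3(1+S)\big).$$

The matrix $\tilde\Phi-\Phi$ annihilates constants. Passing from $[0,1]^N$ to the complex unit ball therefore costs at most a factor $4$. Thus $S\le(4+3S)/16$, and $S\le1/3$.

By Section II, the unperturbed product over $T$ rounds contracts $|\cdot|_*$ by the factor

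$$\big(1-N(2\rho)^{N-1}\big)^{\lfloor T/(N-1)\rfloor}\le1/6.$$

So each block of $T$ perturbed rounds halves $|x|_*$. Each full or partial block increases $\|x\|$ and $|x|_*$ by at most $|x|_*/3$. Both claims follow. □

### C. Destabilizing sequences

We first ignore connectivity. Consider $D+2$ agents, called *workers*, and two operations on them. A *copy* sets $x_i\leftarrow x_j$. A *move of level $0$* of $i$ toward $j$ sets $x_i\leftarrow x_i+\zeta_0(x_j-x_i)$, where $\zeta_0:=\sigma\mu/4$.

Fix positive integers $M_1,\dots,M_{D+1}$. For $k\ge1$ and distinct $i,j>k$, a *move of level $k$* of $i$ toward $j$ consists of

1. the copy $x_k\leftarrow x_j$;
2. $M_k$ moves of level $k-1$ of $k$ toward $i$;
3. the copy $x_i\leftarrow x_k$.

By induction, this move changes only the workers $1,\dots,k$ and $i$. It gives all of them the value $x_i+\zeta_k(x_j-x_i)$, where

$$\zeta_k:=(1-\zeta_{k-1})^{M_k}.$$

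A *schedule of depth $D$* consists of $M_{D+1}$ moves of level $D$ of $D+1$ toward $D+2$. If $x_{D+2}=0$, it gives all other workers the value $\zeta_{D+1}x_{D+1}$. We call $\zeta_{D+1}$ its *multiplier*.

We use the following elementary bounds, valid for $r=|\zeta|\le1/4$ and $\vartheta=|\arg\zeta|\le\pi/3$:

$$e^{-2r}\le|1-\zeta|\le1-\tfrac38r,\qquad\tfrac12r\vartheta\le|\arg(1-\zeta)|\le\tfrac43r\vartheta. \tag{11}$$

The next lemma is proved in the Appendix.

**Lemma V.6. (Amplification):** *Let $\Lambda\ge4$ and $D\ge1$.*

*(a) If $\mu=e^{\mathrm i\theta}$ and $(2/\Lambda)^D\le\theta\le\pi/3$, some schedule of depth at most $D$ has a multiplier of modulus at least $5$. Each block of its consecutive operations has norm at most $21^{2D+1}$.*

*(b) Some schedule of depth $D$ has $|\partial_\mu\zeta_{D+1}|\ge\Lambda^D/13$ at $\mu=1$.*

*Both schedules have at most $2^{C_2D\Lambda}$ operations.*

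We now implement a schedule with strongly connected digraphs. Partition the $N$ agents into groups of size at least $G$, one group per worker. The other members of a group are its *guards*, numbered $1,\dots,g$, where $g=0$ is allowed. Every digraph contains the following edges.

- A directed cycle of weight $\delta$ runs through all agents. It visits the groups in turn, each in the order worker, guard $1$, ..., guard $g$.
- Each guard has an edge of weight $1/4$ to its own worker.

For a move of level $0$ of $i$ toward $j$, we add for one round an edge of weight $1/4$ from every member of group $i$ to worker $j$. Weights of parallel edges are summed. For a copy $x_i\leftarrow x_j$, we repeat this round $\lfloor W\rfloor$ times, where

$$W:=\delta^{-G/20}.$$

All these digraphs belong to $\mathfrak G(N,\delta)$. Within a group, let $y_l$ be the state of guard $l$ minus that of the worker.

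**Lemma V.7. (Shielding by guards):** *Assume $W\ge C_3$, $1/2\le|\mu|\le2$ and $|\arg\mu|\le\pi/3$. Take a schedule with at most $W$ operations, all of whose blocks have norm at most $W$. Suppose that the workers initially have modulus at most $X$ and that, with $Y:=16WX$, every group satisfies*

$$|y_l|\le Y(32\delta)^{g+1-l},\qquad1\le l\le g. \tag{12}$$

*Then the dynamics $x_{t+1}=(\mathrm I-\sigma\mu\mathsf L_t)x_t$ over the digraphs above preserves (12). The final states of the workers are within $W^{-5}X$ of the outcome of the schedule.*

*Proof.* We argue by induction on the rounds, including the claim that all workers have modulus at most $Y/2$. Let $y_{g+1}$ be the state of the next worker on the cycle minus that of the group's own worker, so that $|y_{g+1}|\le Y$. In one round,

$$y_l\leftarrow(1-\nu\zeta_0)y_l+4\delta\zeta_0(y_{l+1}-y_l-y_1),$$

where $\nu=2$ in the moving group and $\nu=1$ elsewhere. By (11), $|1-\nu\zeta_0|\le1-\frac38|\zeta_0|$. The last term has modulus at most

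$$12\delta|\zeta_0|Y(32\delta)^{g-l}=\tfrac38|\zeta_0|Y(32\delta)^{g+1-l}.$$

Thus (12) persists.

Since $32\delta\le\sqrt\delta$ and $g+1\ge G$, the cycle changes each worker by at most $4\delta|\zeta_0y_1|\le YW^{-10}$ per round. Every power of a move of level $0$ has norm at most $3$. For $C_3$ large, we also have $|1-\zeta_0|^{\lfloor W\rfloor}\le W^{-10}$. Each operation is therefore implemented with error at most $(3W+1)YW^{-10}\le64W^{-8}X$.

There are at most $W$ such errors, each amplified by at most $W$. The accumulated error is at most $64W^{-6}X\le W^{-5}X$. So the workers have modulus at most $2WX$ between operations, and at most $6WX+X\le Y/2$ during them. This closes the induction. □

### D. Proof of the main result

*Proof of Theorem IV.1.* We begin with (i) and the upper bound in (iii). For $a\in(2,4]$, the matrices $\mathrm I-\sigma\mu_\pm\mathsf L_t$ are stochastic, with diagonal and edge entries bounded away from zero. As in Section II, their products contract $|\cdot|_*$ at a uniform exponential rate.

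For $2-\theta_0^2\le a<2$, the same conclusion follows from (4) and Proposition V.5. For $a=2$, apply that proposition on the circle $|\mu-1|=\theta_0$. Cauchy's formula gives $\|\Phi_1'\|\le2/\theta_0$ and uniform exponential decay of $|\Phi_1'x|_*$. By (5), the unforced dynamics contracts and $\Gamma\le1+4/\theta_0$.

In all three cases, (3) follows by superposition. After enlarging $C$, we have $1+4/\theta_0\le\Xi_N(C\ell)$, which proves both claims.

For the lower bounds, suppose first that $\Xi_N(c\ell)>1$. Let $D$ attain the maximum that defines it, and set

$$\Lambda:=\frac{32cN\ell}{D^2}>32,\qquad G:=\Big\lfloor\frac N{D+2}\Big\rfloor\ge\frac N{6D}.$$

Then $\Xi_N(c\ell)=(\Lambda/32)^D$ and $\log_2W=G\ell/20\ge D\Lambda/(3840c)$. We fix $c$ so small that this implies

$$W\ge\max\{C_3,\ 2^{C_2D\Lambda},\ 21^{2D+1}\}.$$

To prove (ii), write $a=2\cos\theta$. If $\theta\ge\pi/3$, the constant directed cycle of Remark IV.2 suffices. Otherwise $2-a<1$, so the hypothesis forces $\Xi_N(c\ell)>1$. By (4), $\theta\ge(2/\Lambda)^D$. Implement the schedule of Lemma V.6(a), whose depth we call $D'\le D$, and repeat it periodically.

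At the start of each period, subtract $x_{D'+2}$ from all states, which does not affect the disagreement. Suppose that the initial conditions of Lemma V.7 hold for some $X$, and that $|x_{D'+1}|\ge X/2$. This is true with $X=1$ for the indicator vector of group $D'+1$.

Put $Z=|\zeta_{D'+1}x_{D'+1}|\ge5X/2$. After the period and the next subtraction, all workers have modulus at most $Z+X/5$, and $|x_{D'+1}|\ge Z-X/5$. The same conditions thus hold with $X'=Z+X/5\ge2X$, so the disagreement grows exponentially. Tensoring with an eigenvector of $E$ shows that the real matrix of one period of (2) has an eigenvalue outside the unit disk. This proves (ii).

The lower bound in (iii) is trivial if $\Xi_N(c\ell)\le1$. Otherwise, implement the schedule of Lemma V.6(b), starting from the indicator vector of group $D+1$. For $|\mu-1|\le1/W$, each operation has norm at most $1+1/W$, so each block has norm at most $e\le W$.

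By Lemma V.7, the final state of worker $D+1$ is a polynomial in $\mu$ that lies within $W^{-5}$ of $\zeta_{D+1}(\mu)$ on this disk. Cauchy's estimate and (5) give

$$\Gamma\ge\|\Phi_1'\|\ge\Lambda^D/13-W^{-4}\ge(\Lambda/32)^D=\Xi_N(c\ell).\qquad\square$$

## VI. Conclusions

We have located the gain below which proportional-integral coordination loses stability over switching strongly connected digraphs, up to a constant factor in $\log(1/\delta)$. The condition $a>2$ can always be relaxed, but only by a margin that is stretched-exponentially small in the number of agents. Proposition V.5 allows a different complex factor on each edge and in each round, so $\Xi_N$ also governs the bearing errors that planar rendezvous can tolerate. We have not determined the constant in the exponent. Other open questions are the effect of a dwell time and the regret of variants that correct for imbalance.

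## Appendix

*Proof of Lemma V.2.* For $b<0$, the claim follows from (7). Let $B=256C_1$ and $H=162C_1(1+\omega\kappa)$. Define

$$s_j:=\min\{1,B\omega^{k_j}\},\qquad\Pi_b:=\prod_{j=-1}^b(1+s_j),\qquad\Pi_{-2}:=1.$$

We prove by induction on $n$ that $F(n,b)\le H\omega^{1-n}\Pi_b$ for all $b\ge0$. This is trivial for $n\le0$.

The sequence $s_j$ is nonincreasing. If $s_j=1$, then $\Pi_j=2^{j+2}$, and (7) gives

$$F(n-k_j,j+3)\le10(\Pi_j-\Pi_{j-1}).$$

If $s_j<1$, the induction hypothesis and $\Pi_{j+3}\le16\Pi_{j-1}$ give

$$F(n-k_j,j+3)\le H\omega^{1-n}\frac{s_j}B\Pi_{j+3}\le\frac{16H}B\omega^{1-n}(\Pi_j-\Pi_{j-1}).$$

Insert these bounds into Lemma V.1 and use $\Pi_{b+3}\le8\Pi_b$. The result is

$$F(n,b)\le C_1(81+\kappa\,1_{n\ge2})\Pi_b+\tfrac12H\omega^{1-n}\Pi_b\le H\omega^{1-n}\Pi_b.$$

Finally, each value of $k_j$ occurs for at most $9\kappa$ indices $j\ge-1$. Hence $\Pi_b\le\exp\big(9B\kappa\omega/(1-\omega)\big)$. □

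*Proof of Lemma V.6.* For (a), write $r_k=|\zeta_k|$ and $\vartheta_k=|\arg\zeta_k|$, so that $r_0=\sigma/4$ and $\vartheta_0=\theta$. While $\vartheta_{k-1}<1/(2\Lambda)$, choose $M_k=\lceil\Lambda/r_{k-1}\rceil$. By (11),

$$e^{-3\Lambda}\le r_k\le\tfrac14,\qquad\tfrac\Lambda2\vartheta_{k-1}\le\vartheta_k\le2\Lambda\vartheta_{k-1}<\tfrac\pi3.$$

Since $\theta\ge(2/\Lambda)^D$, there is a first $k\le D$ with $\vartheta_{k-1}\ge1/(2\Lambda)$. This $k$ will be the depth.

Choose the least $M_k$ with $M_k|\arg(1-\zeta_{k-1})|\ge2\pi/3$. By (11), this product is at most $\pi$, and $M_kr_{k-1}\le4\pi\Lambda$. It follows that

$$e^{-26\Lambda}\le r_k\le1,\qquad1+r_k/2\le|1-\zeta_k|\le2.$$

Choose the least $M_{k+1}$ with $|1-\zeta_k|^{M_{k+1}}\ge5$. This power is at most $10$, and $M_{k+1}\le C/r_k$.

Call a string of consecutive complete moves with the same level and the same pair of workers a *run*. A run of $M$ moves of level $i$ in the schedule has norm at most $1+2|1-\zeta_i|^M\le21$. By induction, a prefix or suffix of a move of level $i$ consists of copies and at most $i$ runs. Every block therefore consists of copies, which have norm $1$, and at most $2D+1$ runs. This proves the bound on the norms.

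For (b), evaluate at $\mu=1$. Choose $M_k=\lceil\Lambda/\zeta_{k-1}\rceil$ for $k\le D$, and $M_{D+1}=\lceil1/\zeta_D\rceil$. By (11), $e^{-3\Lambda}\le\zeta_k\le1/4$ for $1\le k\le D$, and $\zeta_{D+1}\ge e^{-5/2}>1/13$. Moreover,

$$\Big|\frac{\partial_\mu\zeta_k}{\zeta_k}\Big|=\frac{M_k\zeta_{k-1}}{1-\zeta_{k-1}}\Big|\frac{\partial_\mu\zeta_{k-1}}{\zeta_{k-1}}\Big|,\qquad\frac{\partial_\mu\zeta_0}{\zeta_0}=1.$$

The factor is at least $\Lambda$ for $k\le D$, and at least $1$ for $k=D+1$. Hence $|\partial_\mu\zeta_{D+1}|\ge\Lambda^D/13$.

In both cases every $M_k$ is at most $2^{C\Lambda}$. The number of operations is at most $\prod_k(M_k+2)\le2^{C_2D\Lambda}$. □
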